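# Implicit Bias without Fitting the Data: Gradient Flow Always Converges in Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the implicit bias of gradient flow without assuming that the network ever classifies its training set correctly. We first prove that the weights either converge, or tend to infinity and converge in direction. This holds for every dataset and initialization, and for every locally Lipschitz training loss that is bounded below and definable in an o-minimal structure. We then use the balancedness invariants of Du, Hu and Lee to identify the limit. For two-layer ReLU and Leaky ReLU networks of any width, with both layers trained on the logistic or exponential loss, the data split into two parts. The margins grow like $\log t$ on the first part, and the outputs converge on the second. The rescaled weights $\theta(t)/\sqrt{\log t}$ converge to a KKT point of the problem of minimizing the norm subject to unit margins on the first part and nonnegative margins on the second. For deep linear networks we identify the limiting direction uniquely. We also show that this margin description can fail for three-layer ReLU networks.

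## 1 Introduction

Neural classifiers are trained with losses that reward large weights. For example, take a two-layer network and its training loss,
$$
f(x;\theta)=\sum_{j=1}^m a_j\,\phi(\langle w_j,x\rangle),\qquad L(\theta)=\sum_{i=1}^n \ell\big(y_if(x_i;\theta)\big). \tag{1}
$$
Here $\theta=(w_j,a_j)_{j\le m}$, $y_i\in\{\pm1\}$, $\phi$ is the ReLU, and $\ell$ is the logistic or exponential loss. Gradient flow often sends $\|\theta\|$ to infinity, and the learned classifier is then governed by the direction $\theta/\|\theta\|$.

The general theory of this direction starts from the assumption that
$$
L(\theta(t_0))<\ell(0)\quad\text{for some time } t_0, \tag{2}
$$
which forces every training example to be classified correctly. Under (2), a normalized margin increases along the flow. Using this fact, Lyu and Li (2020) showed that limiting directions are, up to scale, KKT points of a margin maximization problem. Ji and Telgarsky (2020) showed that the direction converges.

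Condition (2) fails if the network is too small for the data, if training gets stuck on some examples, or if one input occurs with both labels. The weights can diverge all the same. Consider the examples $(e_1,+1)$, $(e_1,-1)$, $(e_2,+1)$ and a single neuron initialized with $a>\|w\|$ and $w[2]>0$. The loss never falls below $2\ell(0)$. However, $a^2-\|w\|^2$ is conserved, so $a$ stays bounded away from zero. The derivative of $w[2]$ is therefore positive and cannot tend to zero while the weights stay bounded.

For linear predictors, Ji and Telgarsky (2019a) describe the dynamics on arbitrary data by convex analysis. For networks we have neither convexity nor a monotone margin. This leaves the following question:

> **Do the weights converge in direction when the network does not fit its data, and if so, to what?**

We answer the first part for networks of any depth. Gradient flow always converges or converges in direction (Theorem 2.1), and no homogeneity is needed. The proof replaces the margin by finitely many auxiliary functions of the loss and the norm.

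We answer the second part for two-layer ReLU networks (Theorem 3.1) and deep linear networks (Theorem 3.2). Here the key tool is the observation of Du, Hu and Lee (2018) that gradient flow conserves $\|w_j\|^2-a_j^2$. We use it in two ways.

- Every neuron that survives in the limiting direction has a nonzero output weight. Dividing its dynamics by that weight confines them to a fixed polyhedral cone, which yields the KKT conditions without a constraint qualification.
- Every neuron with a small output weight is bounded. This reduces the examples that are not separated to a problem on a compact set, and rules out margins that diverge more slowly than $\log t$.

### 1.1 Related Work

Soudry et al. (2018) proved convergence to the maximum margin direction for linear predictors on separable data. Ji and Telgarsky (2019a) treated non-separable data by splitting it into a separable part and a remainder, and we adapt this splitting. Ji and Telgarsky (2019b) used balancedness to align the layers of deep linear networks on separable data, and named non-separable data as an open direction.

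The closest results are those of Lyu and Li (2020) and Ji and Telgarsky (2020), which assume (2). Cai et al. (2025) extend them to nearly homogeneous networks under a strong separability condition. Analyses that cover the entire trajectory use special data or models (Phuong and Lampert, 2021; Lyu et al., 2021; Nguyen et al., 2026). To our knowledge, directional convergence on arbitrary data was open even for (1).

Directional convergence is the analogue at infinity of Thom's gradient conjecture. The conjecture was proved for analytic functions by Kurdyka, Mostowski and Parusiński (2000). Kurdyka and Parusiński (2006) extended it to polynomially bounded o-minimal structures, and to all o-minimal structures in dimension two. Grandjean (2007) proved the version at infinity for smooth semialgebraic functions. These theorems do not cover exponential tails at infinity.

We borrow from this literature the use of bounded control functions, and the selection of a worst point on each level set (Kurdyka, 1998; Daniilidis and Drusvyatskiy, 2017). The new part of our argument is the treatment of thin bands in Section 2.3, which needs no assumption on growth rates.

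### 1.2 Paper Organization

Section 2 proves directional convergence. Section 3 identifies the limit for two-layer and deep linear networks. Section 4 gives a three-layer counterexample, and Section 5 concludes. The remaining proofs are in the appendix.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $x[i]$ for a coordinate, and $[n]=\{1,\dots,n\}$. A dot denotes a derivative in the time $t$. A function of one variable is *integrable* if its absolute value has a finite integral near $+\infty$. Constants $C$ may depend on the data, the architecture and the trajectory, but not on $t$.

## 2 Directional Convergence in Deep Neural Networks

We state the general theorem in Section 2.1, combine it with balancedness in Section 2.2, and prove it in Section 2.3.

### 2.1 General Networks

An *o-minimal structure* is a family of subsets of Euclidean spaces that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. Its sets, and the maps whose graphs belong to it, are called *definable*.

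Every such structure extends to one that contains $\exp$ and the antiderivatives of its continuous univariate functions (Speissegger, 1999), and we work in this extension. Any training loss built by finitely many arithmetic operations, maxima, exponentials and logarithms is definable. This allows biases, skip connections, pooling and softmax attention.

Let $L:\mathbb R^P\to\mathbb R$ be locally Lipschitz and definable. A *conservative field* for $L$ is a locally bounded set-valued map $\mathcal D$, with closed graph and nonempty convex values, that satisfies a chain rule. Namely, for every absolutely continuous curve $c$ and almost every $t$,
$$
\tfrac{d}{dt}L(c(t))=\langle \xi,\dot c(t)\rangle\quad\text{for all }\xi\in\mathcal D(c(t)). \tag{3}
$$
The Clarke subdifferential is a definable conservative field, and so is the convexified field of backpropagation (Davis et al., 2020; Bolte and Pauwels, 2021). We fix a definable conservative field. A *gradient flow trajectory* is a locally absolutely continuous curve on $[0,\infty)$ with $\dot\theta\in-\mathcal D(\theta)$ almost everywhere.

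**Theorem 2.1** (Directional convergence). *Let $L$ be locally Lipschitz, definable and bounded below. Every gradient flow trajectory satisfies one of the following:*

1. *$\theta(t)$ has finite length and converges to a point $\theta_\infty$ with $0\in\mathcal D(\theta_\infty)$;*
2. *$\|\theta(t)\|\to\infty$, and $\theta(t)/\|\theta(t)\|$ has finite length on some interval $[T,\infty)$, so it converges.*

The convergence of bounded trajectories is classical and goes back to Kurdyka (1998). The content of the theorem is the second case.

### 2.2 Homogeneous Networks

Consider a fully connected network with weight matrices $W^{(1)},\dots,W^{(N)}$ and with linear, ReLU or Leaky ReLU activations. Suppose it is trained by the Clarke flow on a differentiable definable loss of its outputs. Du, Hu and Lee (2018, Theorems 2.1 and 2.2) show that the following quantities are constant in time:
$$
\|W^{(h)}[i,:]\|^2-\|W^{(h+1)}[:,i]\|^2, \tag{4}
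$$
$$
W^{(h)}W^{(h)\top}-W^{(h+1)\top}W^{(h+1)}\quad\text{if the $h$-th activation is linear.} \tag{5}
$$
For fully linear networks, (5) appears in Arora et al. (2018). Dividing by $\|\theta\|^2$ and applying Theorem 2.1 gives the following.

**Corollary 2.1** (The limit is exactly balanced). *If the trajectory does not converge, then (4) and (5) vanish at its limiting direction. Hence each layer of the limit has norm $N^{-1/2}$, and each $W^{(h)}(t)/\|W^{(h)}(t)\|$ converges.*

### 2.3 Proof of Theorem 2.1

We use three standard facts (van den Dries, 1998).

- **Monotonicity.** A definable function on a half-line is eventually $C^1$, monotone and of constant sign. So a bounded definable function has an integrable derivative. Also, if $f$ and $h\ge0$ are definable, $f$ is integrable and $h$ is not, then $f=o(h)$.
- **Choice.** A definable family of nonempty sets has a definable selection.
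- **Cell decomposition.** Take finitely many definable sets and functions in the $(\tau,s)$-plane. For large $\tau$, the plane splits into finitely many graphs $s=\alpha(\tau)$ of definable $C^1$ functions and the open *bands* between, above and below them. Each band is contained in or disjoint from each set, and each function is $C^1$ on the bands in its domain.

Let $g(\theta)$ be the element of least norm in $\mathcal D(\theta)$. It is definable. By (3), for almost every $t$ we have $\langle\xi,\dot\theta\rangle=-\|\dot\theta\|^2$ for all $\xi\in\mathcal D(\theta)$. Hence $\dot\theta=-g(\theta)$ and $\dot L=-\|\dot\theta\|^2$.

Let $L_\infty$ be the limit of the loss. If it is reached in finite time, the trajectory stops, so assume it is not. Define
$$
\Omega_0=\{L>L_\infty,\ g\neq0\},\qquad \tau(\theta)=\frac1{L(\theta)-L_\infty},\qquad G=-\tau^2g .
$$
The function $\tau$ obeys the chain rule with gradient $G$, and it increases to infinity along the trajectory. For almost every $t$, either $\dot\theta=0$ and $\dot\tau=0$, or $\theta\in\Omega_0$ and
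$$
\dot\theta=\dot\tau\,G/\|G\|^2. \tag{6}
$$
All statements below are for sufficiently large $\tau$.

A *test curve* is a definable curve $\Gamma$ in $\Omega_0$, defined on a half-line and parametrized by the value of $\tau$. Primes denote derivatives in $\tau$. The chain rule holds eventually along a test curve, because a definable null subset of $\mathbb R$ is finite. The next lemma turns bounds along test curves into uniform bounds.

**Lemma 2.1.** *Let $A\subset\Omega_0$ and $h:A\to\mathbb R$ be definable. Suppose the positive part of $h$ is integrable along every test curve in $A$. Then there is a positive, definable, integrable function $M$ such that $h\le M(\tau)$ on $A$ for large $\tau$.*

*Proof.* Let $H(\tau)\in[0,\infty]$ be the supremum of $\max\{h,0\}$ over the points of $A$ at level $\tau$, with $H=0$ if there are none. If $H$ is eventually zero, any $M$ works. Otherwise $H$ is eventually positive, and there is a test curve along which $h\ge\frac12\min\{H,1\}$. So $\min\{H,1\}$ is definable and integrable, and it tends to zero. Take $M=H$. ∎

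**Step 1: the norm.** Along a test curve, $1=\langle G,\Gamma'\rangle\le\|G\|\|\Gamma'\|$. Therefore
$$
\frac1{\|G\|(1+\|\Gamma\|^2)}\le\sum_i\big|(\arctan\Gamma[i])'\big|,
$$
and the right side is integrable. By Lemma 2.1 and (6), $\|\dot\theta\|/(1+\|\theta\|^2)\le M_0(\tau)\dot\tau$ with $M_0$ integrable. Thus $\arctan\|\theta(t)\|$ has a limit.

If the limit is less than $\pi/2$, the trajectory is bounded and has finite length. Its limit is critical, because $\int\|g\|^2dt<\infty$ and $\mathcal D$ has closed graph. This is case 1.

Otherwise $\|\theta\|\to\infty$ and $\arctan(1/\|\theta\|)\le\int_\tau^\infty M_0$. Hence eventually
$$
\log\|\theta\|\ge\sigma_0(\tau):=-\log\Big(2\int_\tau^\infty M_0\Big),
$$
where $\sigma_0$ is definable and tends to infinity. From now on we work in the set $\Omega$ of points of $\Omega_0$ that satisfy this inequality.

**Step 2: polar coordinates.** Let $s=\log\|\theta\|$, $\omega=\theta/\|\theta\|$ and $\Pi(\theta)=(\tau,s)$. On $\Omega$ define
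$$
q=\frac{\langle G,\omega\rangle}{\|G\|},\qquad p=\sqrt{1-q^2},\qquad v=\frac1{\|\theta\|\|G\|},\qquad u=pv .
$$
By (6), the trajectory satisfies $\dot s=qv\dot\tau$ and $\|\dot\omega\|=u\dot\tau$. For a $C^1$ function $\Psi(\tau,s)$, put
$$
X\Psi=\partial_\tau\Psi+qv\,\partial_s\Psi .
$$
This is a function of $\theta$, and the derivative of $\Psi$ along the trajectory is $\dot\tau\,X\Psi$.

Along any $C^1$ curve in $\Omega$, the chain rule gives, almost everywhere,
$$
|v\,d\tau-q\,ds|\le p\,\|d\omega\|. \tag{7}
$$
Take a test curve $\Gamma$ in $\Omega$ and write $\sigma=s\circ\Gamma$. Since $\sigma\ge\sigma_0$, the derivative $\sigma'$ is eventually positive and is not integrable. Since $\omega\circ\Gamma$ is bounded, its derivative is integrable. So (7) gives a definable integrable function $\varepsilon$ with
$$
v=q\sigma'+p\varepsilon,\qquad u=pq\sigma'+p^2\varepsilon,\qquad qv-\sigma'=pq\varepsilon-p^2\sigma'. \tag{8}
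$$
If $\Psi$ is definable and bounded, then $k(\tau)=\Psi(\tau,\sigma(\tau))$ has an integrable derivative, and along $\Gamma$
$$
X\Psi=k'+\partial_s\Psi\cdot(pq\varepsilon-p^2\sigma'). \tag{9}
$$

Call a subset of the plane *short* if $\|\dot\omega\|$ has a finite integral over the large times at which $\Pi(\theta(t))$ lies in it. We will cover $\{s\ge\sigma_0(\tau)\}$ by finitely many short graphs and bands. The following criterion is proved in Appendix A.

**Lemma 2.2.** *(i) The graph of a definable $C^1$ function is short.*

*(ii) Let $B$ be a band above $\sigma_0$. Let $\Psi:B\to\mathbb R$ be definable, bounded, $C^1$ and nondecreasing in $s$. Suppose $X\Psi+cu\le M(\tau)$ on $\Omega\cap\Pi^{-1}(B)$, where $c>0$ and $M\ge0$ is integrable. Then $B$ is short.*

**Step 3: a first control function.** A *section* over a band is a definable map $\chi$ into $\Omega$ with $\Pi\circ\chi=\mathrm{id}$. Call it *regular* if $\chi$, $p\circ\chi$ and $q\circ\chi$ are $C^1$, and each $\partial_s(\omega[i]\circ\chi)$ has constant sign. By cell decomposition, any section becomes regular after subdividing its band.

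For a regular section let $\Psi_\chi=\sum_i\pm\,\omega[i]\circ\chi$, with signs that make every term nondecreasing in $s$. Apply (7) to the curve $s\mapsto\chi(\tau,s)$ and use continuity. This gives
$$
|\Psi_\chi|\le P,\qquad \partial_s\Psi_\chi\ge0,\qquad |q(\chi)|\le p(\chi)\,\partial_s\Psi_\chi. \tag{10}
$$

On $\Omega^+=\Omega\cap\{q>0\}$ let $\rho=p/q+e^{-s}$. In each nonempty fiber of $\Pi$ in $\Omega^+$, select a point $\chi(\tau,s)$ at which $\rho$ is at most twice its infimum over the fiber. This is possible because the infimum is positive.

Decompose $\{s\ge\sigma_0\}$ so that each band is either disjoint from $\Pi(\Omega^+)$, or contained in it with $\chi$ regular. Fix a band $B$. Put $\Psi=0$ in the first case and $\Psi=\Psi_\chi$ in the second. By (10),
$$
2\rho(\theta)\,\partial_s\Psi\ge1\quad\text{for all }\theta\in\Omega^+\cap\Pi^{-1}(B). \tag{11}
$$

**Claim 2.1.** *There is a positive definable integrable $M$ such that every point of $\Omega\cap\Pi^{-1}(B)$ either satisfies $X\Psi+u/8\le M(\tau)$ or lies in*
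$$
Z=\{\theta\in\Omega:\ p\le\tfrac12,\ u\le M(\tau)\}.
$$

*Proof.* Let $h=X\Psi+u/8$ where $p>\frac12$, and $h=\min\{X\Psi+u/8,\,u\}$ where $p\le\frac12$. By Lemma 2.1, it suffices to bound $h$ above by an integrable function along each test curve over $B$.

If $p\sigma'$ is integrable, then $p\to0$, and eventually $h\le u\le p\sigma'+|\varepsilon|$.

Otherwise the integrable functions $\varepsilon$ and $e^{-\sigma}\sigma'$ are both $o(p\sigma')$. So eventually $e^{-\sigma}\le p$, and (9) gives
$$
X\Psi\le k'-\tfrac12p^2\sigma'\,\partial_s\Psi .
$$
If eventually $q\le0$, then $u\le|\varepsilon|$ by (8), and $X\Psi\le k'$. If eventually $q>0$, then $\rho\le2p/q$, so (11) gives $\partial_s\Psi\ge q/(4p)$ and hence $X\Psi\le k'-pq\sigma'/8$. In both cases $h\le X\Psi+u/8\le k'+|\varepsilon|$. ∎

Subdivide $B$ so that each new band is either disjoint from $\Pi(Z)$ or has a regular section with values in $Z$. Bands of the first kind are short by Lemma 2.2. It remains to treat a band $B_1=\{\alpha(\tau)<s<\beta(\tau)\}$ of the second kind. Since $\alpha\ge\sigma_0$, the derivative $\alpha'$ is eventually positive and is not integrable.

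**Step 4: the remaining bands are thin.** Let $\delta=\min\{\beta-\alpha,1\}$. Along a test curve with $\alpha<\sigma<\alpha+\delta$, the difference $\sigma-\alpha$ is bounded. So $\sigma'-\alpha'$ is integrable, and $\sigma'/\alpha'\to1$. If the curve lies in $Z$, then $|q|\ge\sqrt3/2$, and (8) gives $v\ge\alpha'/2$ eventually.

It follows that $v\ge\alpha'/2$ at *all* points of $Z$ with $\alpha<s<\alpha+\delta$ and $\tau$ large. Otherwise definable choice would produce a test curve that violates this bound. At these points $p=u/v\le2M/\alpha'$.

Now apply (10) to the regular section $\chi_1$ with values in $Z$. We get $\alpha'\le4M\,\partial_s\Psi_{\chi_1}$ for $\alpha<s<\alpha+\delta$. Integrating over $s$ gives
$$
\delta\alpha'\le8PM .
$$
Since $M=o(\alpha')$, we have $\delta\to0$. So eventually $\delta=\beta-\alpha$, and $b:=\delta\alpha'$ is integrable.

**Step 5: a control function for thin bands.** Let $K=(s-\alpha)/\delta\in(0,1)$ on $B_1$, and let $r=p\alpha'$. Along any test curve over $B_1$ we have $\sigma'/\alpha'\to1$. So (8) and (9) eventually give
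$$
b\,XK\le bk'+r|\varepsilon|-\tfrac12r^2,\qquad u\le2r+|\varepsilon| .
$$
Thus the definable functions $(b\,XK+r^2/2)/(b+r)$ and $u-2r$ are at most $|k'|+|\varepsilon|$ along the curve. By Lemma 2.1, both are bounded above on $\Omega\cap\Pi^{-1}(B_1)$ by a definable integrable function $M_1(\tau)$. We may take $M_1\ge b$.

Set $\Psi_1=(b/M_1)K$. This function is definable, bounded and increasing in $s$. Moreover,
$$
X\Psi_1+\frac u2\le\Big|\Big(\frac b{M_1}\Big)'\Big|+b+2r-\frac{r^2}{2M_1}+\frac{M_1}2\le\Big|\Big(\frac b{M_1}\Big)'\Big|+4M_1,
$$
where we used $2r-r^2/(2M_1)\le2M_1$. The right side is integrable because $b/M_1$ is definable and bounded. So $B_1$ is short by Lemma 2.2.

All of the finitely many graphs and bands are short, so $\|\dot\omega\|$ is integrable. ∎

**Remark.** The proof also gives Thom's gradient conjecture in every o-minimal structure. Suppose $\theta(t)\to\theta_\infty$ without stopping, and translate so that $\theta_\infty=0$. Step 1 gives $\|\theta\|\le C\int_\tau^\infty M_0$. Reverse the signs in the definitions of $s$ and $q$, and take $\sigma_0=-\log(C\int_\tau^\infty M_0)$. Steps 2–5 then apply unchanged, so the secant direction $\theta/\|\theta\|$ has finite length.

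## 3 Gradient Flow Converges to a KKT Point of a Partial Margin Problem

We now use balancedness to identify the limit. Throughout this section, $\ell(z)=\log(1+e^{-z})$ or $\ell(z)=e^{-z}$. We write $z_i(\theta)=y_if(x_i;\theta)$ for the margins and $\lambda_i=-\ell'(z_i)>0$.

### 3.1 The Two-Layer Case

Consider (1) with $\phi(x)=\max\{x,\kappa x\}$ and $0\le\kappa\le1$. Hidden biases can be included by appending a constant coordinate to the inputs. We allow every solution of
$$
\dot w_j=a_j\sum_i\lambda_iy_id_{ij}x_i,\qquad \dot a_j=\sum_i\lambda_iy_i\phi(\langle w_j,x_i\rangle),\qquad d_{ij}\in\partial\phi(\langle w_j,x_i\rangle). \tag{12}
$$
This is the flow of a definable conservative field that contains the Clarke subdifferential. Indeed, an absolutely continuous function has zero derivative almost everywhere on its zero set, so the choice of $d_{ij}$ at a kink does not affect (3).

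For $S\subset[n]$, define the *partial margin problem*
$$
\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad z_i(\theta)\ge1\ \ (i\in S),\qquad z_i(\theta)\ge0\ \ (i\notin S). \tag{13}
$$
A feasible $\theta$ is a *KKT point* if $\theta\in\sum_i\mu_i\,\partial z_i(\theta)$ for some multipliers $\mu_i\ge0$ that vanish on the inactive constraints. Here $\partial$ is the Clarke subdifferential.

**Theorem 3.1** (Implicit bias on arbitrary data). *Take any dataset, any width and any solution of (12). Let $S=\{i:z_i(\theta(t))\to+\infty\}$. Then:*

1. *$\theta(t)/\sqrt{\log t}$ converges to a KKT point of (13);*
2. *$f(x_i;\theta(t))$ converges to a finite limit for every $i\notin S$;*
3. *$S$ is empty if and only if $\theta(t)$ converges;*
4. *$L(\theta(t))-L_\infty=O(1/t)$.*

When $S=[n]$, problem (13) is the usual margin problem. In general, the limit in part 1 has margin at least one on $S$, and it places every other example exactly on its decision boundary.

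**Proof sketch of Theorem 3.1.** If $\theta(t)$ converges, then $S$ is empty and parts 1–3 hold with the KKT point $0$. Otherwise let $\bar\theta$ be the limiting direction from Theorem 2.1, and let $\bar S=\{i:z_i(\bar\theta)>0\}$.

By balancedness, every nonzero neuron of $\bar\theta$ has $\bar a_j\ne0$. We can therefore integrate $\dot w_j/a_j$ over time. Since the direction has finite length, its changes contribute only a bounded error to this integral.

**Lemma 3.1.** *If $\|\theta(t)\|\to\infty$, then $\bar S\neq\emptyset$, and $\theta(t)/\sqrt{\log t}$ converges to a KKT point of (13) with $\bar S$ in place of $S$.*

It remains to control the examples outside $\bar S$, which the limiting direction does not describe. Balancedness bounds the neurons with $|a_j|<1$. The other neurons can increase any very large margin without decreasing the rest. This produces a gap between bounded margins and large ones.

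**Lemma 3.2.** *There is a constant $C$ such that, for almost every $t$ and every $i$, either $|z_i|\le C$ or $\lambda_i\le C\|\dot\theta\|$. Moreover, $L(\theta(t))-L_\infty=O(1/t)$.*

The remaining loss is then too small to pay for persistent oscillations of the outputs.

**Lemma 3.3.** *If $\|\theta(t)\|\to\infty$, then $z_i(\theta(t))$ has a finite limit for every $i\notin\bar S$.*

Homogeneity gives $\bar S\subset S$, and Lemma 3.3 gives $S\subset\bar S$. The three lemmas therefore imply the theorem. They are proved in Appendix B.

### 3.2 The Deep Linear Case

For a linear network with $N\ge2$ layers and one output, write $f(x;\theta)=\langle w,x\rangle$, where $w^\top=W^{(N)}\cdots W^{(1)}$. Here the stronger invariant (5) lets us identify the limit from the data alone.

Let $S^*$ be the set of $i$ for which some $\xi$ satisfies $y_k\langle x_k,\xi\rangle\ge0$ for all $k$, with strict inequality for $k=i$. Let $w^*$ be the unique solution of
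$$
\min_w\ \tfrac12\|w\|^2\quad\text{subject to}\quad y_i\langle x_i,w\rangle\ge1\ \ (i\in S^*),\qquad y_i\langle x_i,w\rangle\ge0\ \ (i\notin S^*). \tag{14}
$$

**Theorem 3.2.** *For every dataset, all widths and every initialization, either $\theta(t)$ converges, or $S^*\ne\emptyset$ and $w(t)/\log t\to w^*$.*

So a diverging deep linear network selects the direction that Ji and Telgarsky (2019a) found for a single layer. The proof is in Appendix C.

## 4 A Three-Layer Counterexample

Theorem 2.1 holds at every depth, but Theorem 3.1 does not extend to three ReLU layers. The obstruction is that the infimum of the loss may be unattained even when the outputs are bounded. Such non-attainment is studied by Lim et al. (2022), and we deduce divergence from it as Gallon et al. (2022) do.

**Proposition 4.1.** *Consider the bias-free ReLU network with layer sizes $(3,2,2,1)$ and the logistic loss. There is a dataset and a nonempty open set of initializations for which $\|\theta(t)\|\to\infty$ while all training outputs stay bounded.*

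*Proof.* Use the inputs $(1,k,k^2)$ and $(1,k^2,k)$ for $2\le k\le34$, together with $e_2$ and $-e_3$. Put $T(-e_3)=0$, and $T(x)=x[1]+\phi(x[2]-x[3])$ on the other inputs. Include each input $2^{T(x)}$ times with label $+1$ and once with label $-1$. As a function of the outputs, the loss has bounded sublevel sets and the unique minimizer $T\log2$. Call its minimum value $L^*$.

The network can approach $L^*$. Indeed, take $h_1=\phi(x[1]+\epsilon x[2])$ and $h_2=\phi(x[1]+\epsilon x[3])$. Then $\phi(h_1)+\phi((h_1-h_2)/\epsilon)\to T$ on all inputs as $\epsilon\downarrow0$.

It cannot attain $L^*$. Suppose a network equals $T$ on all inputs, and let $w_1,w_2$ be its first-layer weights. On each of its at most $16$ activation patterns, it is linear with gradient in $\mathrm{span}(w_1,w_2)$. Each family of $33$ inputs contains three with the same pattern, and these three are linearly independent. So the span contains $(1,0,0)$ and $(1,1,-1)$, and is therefore orthogonal to $e_2+e_3$. The network then takes equal values at $e_2$ and $-e_3$, whereas $T(e_2)=1$ and $T(-e_3)=0$.

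A definable loss has finitely many critical values with respect to a definable conservative field (Bolte and Pauwels, 2021). Here all of them exceed $L^*$. A trajectory that starts with loss below all of them cannot converge, so its norm tends to infinity by Theorem 2.1. Its outputs stay bounded because the loss does not increase. ∎

## 5 Conclusion and Future Work

We have shown that directional convergence of gradient flow needs no assumption that the data are fitted. For two-layer ReLU networks and deep linear networks, balancedness turns this into a description of the implicit bias on arbitrary data. Two questions remain.

**Deeper nonlinear networks.** By Proposition 4.1, the limiting direction of a deep ReLU network may vanish on the whole training set. We do not know which variational problem, if any, describes such limits.

**Positive step sizes and rates.** Our results concern gradient flow, and they give no rate for the convergence of the direction. A discrete analysis would have to handle steps that jump across the thin bands of Section 2.3.

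# Appendix

## A Proof of Lemma 2.2

**(i)** Consider the times at which $s=\alpha(\tau)$. At almost all of them the derivative of $s-\alpha(\tau)$ vanishes. So either $\dot\theta=0$, or $\theta$ lies in
$$
A=\{\theta\in\Omega:\ s=\alpha(\tau),\ qv=\alpha'(\tau)\}.
$$
Along a test curve in $A$, (8) gives $p^2\sigma'=pq\varepsilon$. Hence $p\sigma'\le|\varepsilon|$ and $u\le2|\varepsilon|$. By Lemma 2.1, $u\le M(\tau)$ on $A$ with $M$ integrable. These times therefore contribute at most $\int M(\tau)\dot\tau\,dt<\infty$.

**(ii)** Write $B=\{\alpha<s<\beta\}$, where possibly $\beta=\infty$. Let $\psi_-(\tau)$ and $\psi_+(\tau)$ be the limits of $\Psi(\tau,s)$ as $s\downarrow\alpha(\tau)$ and $s\uparrow\beta(\tau)$. They are definable and bounded, so for large $\tau$ they are continuous and monotone. Let $\Delta<\infty$ be the sum of their total variations there. Since $\Psi$ is monotone in $s$, Dini's theorem shows that it extends continuously to the finite edges of $B$, with values $\psi_\pm$.

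Fix a large time $T_0$ and let $T>T_0$. The times in $(T_0,T)$ at which $\Pi(\theta(t))\in B$ form disjoint open intervals. On each such interval $(t_1,t_2)$,
$$
c\int_{t_1}^{t_2}\|\dot\omega\|\,dt\le\Psi|_{t_1}-\Psi|_{t_2}+\int_{t_1}^{t_2}M(\tau)\dot\tau\,dt .
$$
We sum the differences $\Psi|_{t_1}-\Psi|_{t_2}$ in three groups.

- At most two intervals have $T_0$ or $T$ as an endpoint. They contribute at most $4\sup|\Psi|$.
- Among the others, those that begin and end on the same edge contribute at most $\Delta$, because $\tau$ is nondecreasing in time.
- The rest cross the band. By uniform continuity there are finitely many. Each begins on the edge where the previous crossing ended, so their sum telescopes to at most $2\sup|\Psi|+\Delta$.

These bounds do not depend on $T$, so $B$ is short. ∎

## B Proof for Two-Layer Networks (Theorem 3.1)

Since the loss does not increase, all margins satisfy $z_i\ge-C$. On this range $\lambda_i$, $\ell(z_i)$ and $e^{-z_i}$ agree up to constant factors, and $\lambda_i$ is a Lipschitz function of $z_i$.

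The identity $d_{ij}\langle w_j,x_i\rangle=\phi(\langle w_j,x_i\rangle)$ and (12) give $\langle w_j,\dot w_j\rangle=a_j\dot a_j$. So the invariant of Du, Hu and Lee holds for every solution:
$$
\|w_j(t)\|^2-a_j(t)^2=\|w_j(0)\|^2-a_j(0)^2. \tag{15}
$$
As before, we write $s=\log\|\theta\|$ and $\omega=\theta/\|\theta\|$.

### B.1 Proof of Lemma 3.1

We begin with an estimate that is also used in Appendix C.

**Claim B.1.** *Let $\gamma,N>0$. Suppose $s\to\infty$ and $\dot s=F+E$, where $E$ is integrable and $F=\exp(-(\gamma+o(1))e^{Ns})$. Then $e^{Ns}\sim\gamma^{-1}\log t$, and $\int_T^t|\dot s|=s(t)+O(1)$ for fixed large $T$.*

*Proof.* Let $Q=\exp(Ns+N\int_t^\infty E)$. Then $Q\sim e^{Ns}$ and $\dot Q=NQF=\exp(-(\gamma+o(1))Q)$. For each $0<\epsilon<\gamma$, it follows that eventually
$$
\tfrac d{dt}e^{(\gamma-\epsilon)Q}\le1\le\tfrac d{dt}e^{(\gamma+\epsilon)Q}.
$$
Integrating gives $Q\sim\gamma^{-1}\log t$. The last assertion holds because $\dot s\ge E$. ∎

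**The growth rate.** By Theorem 2.1, $\omega\to\bar\theta=(\bar w_j,\bar a_j)_j$ and $\|\dot\omega\|$ is integrable. By (15), $\|\bar w_j\|=|\bar a_j|$. Let $J=\{j:\bar a_j\neq0\}$. The neurons of $\bar\theta$ outside $J$ vanish, and $\sum_{j\in J}\|\bar w_j\|^2=\frac12$. Also,
$$
\bar z_i:=z_i(\bar\theta)=\lim_{t\to\infty} z_i/\|\theta\|^2\ge0 .
$$

Since $\dot\theta=\dot s\,\theta+\|\theta\|\dot\omega$, for $j\in J$ we have
$$
\sum_i\lambda_iy_id_{ij}x_i=\frac{\dot w_j}{a_j}=\Big(\frac{\bar w_j}{\bar a_j}+o(1)\Big)\dot s+O(\|\dot\omega\|). \tag{16}
$$
For large $t$, the sign of $\langle w_j,x_i\rangle$ agrees with that of $\langle\bar w_j,x_i\rangle$ whenever the latter is nonzero. Thus $d_{ij}\in\partial\phi(\langle\bar w_j,x_i\rangle)$ in all cases, and $d_{ij}\langle\bar w_j,x_i\rangle=\phi(\langle\bar w_j,x_i\rangle)$.

Take the inner product of (16) with $\bar a_j\bar w_j$, sum over $j\in J$, and solve for $\dot s$:
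$$
\dot s=(2+o(1))\sum_{i\in\bar S}\lambda_i\bar z_i+O(\|\dot\omega\|).
$$
If $\bar S$ were empty, $s$ would be bounded. So $\bar S\neq\emptyset$, and we set $\gamma=\min_{i\in\bar S}\bar z_i>0$. The sum above equals $\exp(-(\gamma+o(1))e^{2s})$. Claim B.1 now gives
$$
\|\theta\|^2\sim\gamma^{-1}\log t,\qquad \lambda_i=t^{-\bar z_i/\gamma+o(1)}. \tag{17}
$$
In particular $\theta/\sqrt{\log t}\to\theta^*:=\bar\theta/\sqrt\gamma$. This point is feasible for (13) with the set $\bar S$. Its inactive constraints are exactly those with $\bar z_i>\gamma$.

**The KKT conditions.** Let $\mathcal C$ be the set of tuples $(\sum_i\mu_i\bar d_{ij}y_ix_i)_{j\in J}$ with
$$
\mu_i\ge0,\qquad \mu_i=0\ \text{ if }\bar z_i>\gamma,\qquad \bar d_{ij}\in\partial\phi(\langle\bar w_j,x_i\rangle).
$$
These are homogeneous linear constraints on the variables $\mu_i$ and $\mu_i\bar d_{ij}$. So $\mathcal C$ is a linear image of a polyhedral cone, and is therefore a closed convex cone.

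The tuple $(\dot w_j/a_j)_{j\in J}$ is within distance $C\sum_{\bar z_i>\gamma}\lambda_i$ of $\mathcal C$. This distance is integrable by (17), so the integral of the tuple over $[T,t]$ stays within a bounded distance of $\mathcal C$. By (16) and Claim B.1, the same integral equals $s(t)(\bar w_j/\bar a_j)_{j\in J}+o(s(t))$. Dividing by $s(t)$ gives $(\bar w_j/\bar a_j)_{j\in J}\in\mathcal C$.

This proves the first of the equations
$$
\bar w_j=\bar a_j\sum_i\mu_iy_i\bar d_{ij}x_i,\qquad \bar a_j=\sum_i\mu_iy_i\phi(\langle\bar w_j,x_i\rangle)
$$
for $j\in J$. The second follows by taking the inner product of the first with $\bar w_j$ and using $\|\bar w_j\|^2=\bar a_j^2$. For $j\notin J$, both sides of both equations vanish.

The equations are unchanged when $\bar\theta$ is rescaled to $\theta^*$. Different neurons use disjoint parameters, so the equations say exactly that $\theta^*\in\sum_i\mu_i\partial z_i(\theta^*)$. ∎

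### B.2 Proof of Lemma 3.2

Fix a time at which (12) holds. Call neuron $j$ *heavy* if $|a_j|\ge1$ and *light* otherwise. By (15), a light neuron satisfies $\|w_j\|^2\le1+\|\theta(0)\|^2$.

The *type* of this time consists of the set of heavy neurons and the signs, in $\{-,0,+\}$, of all $\langle w_j,x_i\rangle$. There are finitely many types, so constants that depend on the type can be chosen uniformly.

Let $E_j$ be the subspace of vectors orthogonal to every $x_i$ with $\langle w_j,x_i\rangle=0$. Define $A_j:E_j\to\mathbb R^n$ by $(A_j\zeta)[i]=y_id_{ij}\langle\zeta,x_i\rangle$. Both depend only on the type, and $w_j\in E_j$. By (12),
$$
z=\sum_ja_jA_jw_j,\qquad \langle\dot w_j,\zeta\rangle=a_j\langle\lambda,A_j\zeta\rangle\ \ (\zeta\in E_j),\qquad \dot a_j=\langle\lambda,A_jw_j\rangle. \tag{18}
$$

Let $V$ be the sum of the ranges of $A_j$ over the heavy neurons. Split $z=z^{\rm h}+z^{\rm l}$ into the contributions of the heavy and light neurons. Then
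$$
z^{\rm h}\in V,\qquad \|z^{\rm l}\|\le C,\qquad |\langle\lambda,\xi\rangle|\le C\|\dot\theta\|\|\xi\|\quad\text{for all }\xi\in V. \tag{19}
$$

**The gap.** Tucker's theorem (1956) states that for any subspace $V$ there are nonnegative vectors $\xi\in V$ and $\eta\in V^\perp$ whose sum is positive in every coordinate. Fix such a pair for each type, and let $I$ be the support of $\xi$. By orthogonality, the support of $\eta$ is $I^c$.

By (19), $\langle\lambda,\xi\rangle\le C\|\dot\theta\|$ and $\langle\eta,z\rangle=\langle\eta,z^{\rm l}\rangle\le C$. Since $\lambda>0$ and all margins are bounded below, we obtain
$$
\lambda_i\le C\|\dot\theta\|\quad(i\in I),\qquad |z_i|\le C\quad(i\notin I). \tag{20}
$$

**A reduced problem on a compact set.** Let $V_0$ be the restriction of $V$ to the coordinates in $I^c$. On $V_0\times\prod_{j\text{ light}}(\mathbb R\times E_j)$, define the real analytic function
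$$
\Phi\big(h,(a_j,w_j)_{j\text{ light}}\big)=\sum_{i\notin I}\ell\Big(h[i]+\sum_{j\text{ light}}a_j(A_jw_j)[i]\Big).
$$
Let $\pi(t)$ be the point with $h=z^{\rm h}|_{I^c}$ and with the current light neurons. By (15), (19) and (20), it lies in a fixed compact ball $\mathcal K$. Moreover,
$$
|L(\theta(t))-\Phi(\pi(t))|\le C\|\dot\theta\|,\qquad \|\nabla\Phi(\pi(t))\|\le C\|\dot\theta\|. \tag{21}
$$
The first bound follows from (20). For the second, lift each unit vector of $V_0$ to a vector of $V$ of norm at most $C$. Up to sign, the partial derivatives of $\Phi$ are then the pairings with $\lambda$ in (18) and (19), with the terms $i\in I$ removed. The removed terms are $O(\|\dot\theta\|)$ by (20), because the light neurons are bounded.

**The rate.** The gradient inequality of Łojasiewicz (1963) states that near any point $\pi_0$ we have $|\Phi-\Phi(\pi_0)|^\vartheta\le C\|\nabla\Phi\|$ for some $\vartheta\in(0,1)$. Cover the compact set $\mathcal K\cap\{\Phi=L_\infty\}$ by finitely many such neighborhoods. We obtain $\epsilon_0>0$ such that
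$$
|\Phi-L_\infty|\le C\|\nabla\Phi\|\quad\text{on }\mathcal K\cap\{|\Phi-L_\infty|\le\epsilon_0\}.
$$

For large $t$ we have $L-L_\infty\le\epsilon_0/2$. If the bound $C\|\dot\theta\|$ in (21) is at most $\epsilon_0/2$, the inequality above applies and gives $L-L_\infty\le C\|\dot\theta\|$ with a larger constant. Otherwise this conclusion is immediate. Hence $\dot L=-\|\dot\theta\|^2\le-(L-L_\infty)^2/C^2$, and $L-L_\infty=O(1/t)$. ∎

### B.3 Proof of Lemma 3.3

**Claim B.2.** *There is a finite set $\mathcal P\subset\mathbb R^n$ with the following property. For every $\epsilon>0$ there is $c>0$ such that, for almost every $t$, $\mathrm{dist}(\lambda(t),\mathcal P)\ge\epsilon$ implies $\|\dot\theta(t)\|\ge c$.*

*Proof.* Fix a type and a critical point of its function $\Phi$. Let $\zeta\in\mathbb R^{I^c}$ be the vector of arguments of $\ell$ at this point. Let $U$ be the sum of $V_0$ and the ranges, restricted to $I^c$, of the maps $A_j$ for the light neurons with $a_j\neq0$.

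Then $\zeta\in U$, and criticality implies $(\ell'(\zeta[i]))_i\perp U$. So $\zeta$ is the unique minimizer on $U$ of the strictly convex function $\sum_{i\notin I}\ell(\zeta[i])$. Only finitely many subspaces $U$ arise, and hence only finitely many vectors $\zeta$. Let $\mathcal P$ consist of the corresponding vectors that equal $-\ell'(\zeta[i])$ off $I$ and $0$ on $I$, over all types.

Now take any sequence of times at which (12) holds and along which $\|\dot\theta\|\to0$. On a subsequence, the type is constant and $\pi(t)$ converges. By (21) the limit is a critical point of $\Phi$. By (20), $\lambda(t)$ then converges to an element of $\mathcal P$ along this subsequence. This proves the claim. ∎

Since $\int\|\dot\theta\|^2<\infty$, such sequences of times exist, so $\mathcal P$ is nonempty. We show that $\mathrm{dist}(\lambda(t),\mathcal P)\to0$.

Suppose the distance is at least $2\epsilon$ at a large time $t$. While it exceeds $\epsilon$, the loss decreases at rate at least $c^2$. Only $O(1/t)$ loss remains, so the distance first returns to $\epsilon$ at some time $t_1\le t+1$. By (17), $\|\dot\lambda\|\le C\|\theta\|\|\dot\theta\|\le C\sqrt{\log t}\,\|\dot\theta\|$ on $[t,t_1]$. Therefore
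$$
\epsilon\le C\sqrt{\log t}\int_t^{t_1}\|\dot\theta\|\le\frac{C\sqrt{\log t}}c\int_t^{t_1}\|\dot\theta\|^2=O\Big(\frac{\sqrt{\log t}}t\Big),
$$
which is false for large $t$. Since $\mathcal P$ is finite and $\lambda(t)$ is continuous, $\lambda(t)$ converges.

If $\lambda_i$ has a positive limit, then $z_i$, being bounded below, has a finite limit. Suppose instead that $\lambda_i\to0$. Then $z_i\to\infty$, so Lemma 3.2 gives $\lambda_i\le C\|\dot\theta\|$ at almost all large times. Hence $\int_t^{2t}\lambda_i^2=O(1/t)$.

At some time in $[t,2t]$ we thus have $\lambda_i=O(1/t)$, which means $z_i\ge\log t-C$. By (17), $\bar z_i\ge\gamma$, so $i\in\bar S$. ∎

## C Proof for Deep Linear Networks (Theorem 3.2)

Suppose $\theta(t)$ does not converge, and let $\bar\theta$ be its limiting direction. Put $c=N^{-1/2}$. By Corollary 2.1, the last layer of $\bar\theta$ is a row vector of norm $c$, and
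$$
\bar W^{(h)}\bar W^{(h)\top}=\bar W^{(h+1)\top}\bar W^{(h+1)}\quad\text{for all }h<N.
$$
As in Ji and Telgarsky (2019b), downward induction gives $\bar W^{(h)}=c\,u_hu_{h-1}^\top$ with unit vectors $u_h$ and $u_N=1$. In particular $w(\bar\theta)=c^Nu_0$.

By the product rule, $\dot w=H(\theta)\sum_i\lambda_iy_ix_i$, where
$$
H(\theta)=\sum_{h=1}^N\|W^{(N)}\cdots W^{(h+1)}\|^2\,\big(W^{(h-1)}\cdots W^{(1)}\big)^\top\big(W^{(h-1)}\cdots W^{(1)}\big)
$$
and empty products are identities. The matrix $H$ is homogeneous of degree $2N-2$. Its value $H(\bar\theta)=c^{2N-2}(I+(N-1)u_0u_0^\top)$ is invertible.

On the other hand, $w(\theta)=e^{Ns}w(\omega)$ gives $\dot w=e^{Ns}\big(Nw(\omega)\dot s+O(\|\dot\omega\|)\big)$. Comparing the two formulas yields
$$
e^{(N-2)s}\sum_i\lambda_iy_ix_i=\big(c^{2-N}u_0+o(1)\big)\dot s+O(\|\dot\omega\|). \tag{22}
$$

Let $\bar z_i=y_i\langle x_i,w(\bar\theta)\rangle$, which is nonnegative because the margins are bounded below. Let $\bar S=\{i:\bar z_i>0\}$, and take the inner product of (22) with $u_0$. As in Appendix B.1, this shows that $\bar S\ne\emptyset$ and that Claim B.1 applies with $\gamma=\min_{i\in\bar S}\bar z_i$. Thus
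$$
e^{Ns}\sim\gamma^{-1}\log t,\qquad \lambda_i=t^{-\bar z_i/\gamma+o(1)},\qquad \frac{w(t)}{\log t}\to\hat w:=\frac{w(\bar\theta)}\gamma .
$$

Next, integrate (22) and divide by $s(t)$. The terms with $\bar z_i>\gamma$ have finite integrals. Hence $u_0$ lies in the closed cone generated by $\{y_ix_i:\bar z_i\le\gamma\}$. So $\hat w$ satisfies the KKT conditions of the convex problem (14) with $\bar S$ in place of $S^*$, and it is the unique solution of that problem.

It remains to show that $\bar S=S^*$. The choice $\xi=\hat w$ gives $\bar S\subset S^*$. Conversely, let $i\in S^*$, and let $\xi$ be as in the definition of $S^*$. In the inner product of (22) with $\xi$, every term on the left is nonnegative and the $i$-th is positive. Integrating gives
$$
\int_T^t\lambda_i=O(s(t))=O(\log\log t).
$$
If $\bar z_i=0$, then $\lambda_i=t^{o(1)}$, which contradicts this bound. So $i\in\bar S$, and $\hat w=w^*$. ∎
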